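\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\K}{\mathsf K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diam}{diam}

\title{Deterministic Rough Interfaces in Nondegenerate McKean--Vlasov Systems:\\ Optimal Occupation and Yosida Exponents over All Volatility Bands}
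\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a one-way coupled McKean--Vlasov system with jumps and uncertain volatility, whose monotone source switches across an interface moved by a deterministic control. The diffusion part is nondegenerate, and the state and its coefficients have moments of all orders. For Brownian motion, a layer of width $r$ around any deterministically shifted hyperplane has expected occupation $O(r)$. We show that arbitrarily small volatility uncertainty destroys this bound, even for a $1/2$-H\"older shift, and we find the best exponents valid for every volatility band. Let the shift have smoothness $s$ in $L^p$, with $\nu=p(2s-1)\in(0,1)$, and put $\nu=0$ for a Borel shift. The optimal occupation exponent of a flat interface of codimension $m$ is $(m+\nu)/(m+1)$. For bounded controls and convex potentials with subgradients of linear growth, in any dimension, the optimal Yosida exponent is $(1+\nu)/2$ for the squared source error and $1+\nu$ for the squared backward error. The upper bounds rest on a Krylov-type inequality for time-dependent convex functions, proved by optimal transport. The lower bounds come within any $\varepsilon>0$ of these exponents. They are given by smooth driftless diffusions in a band that depends on $\varepsilon$.
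\end{abstract}

\section*{Introduction}

We work on $[0,1]$ under a family $\Pcal$ of models. In each of them, $\widetilde N$ is a compensated Poisson random measure and $B$ is a continuous martingale whose covariance density $a^P$ lies between two fixed positive definite matrices. We call this pair of matrices the \emph{volatility band}. Kayembe Tshiswaka, Mabela Matendo, Kabengele Mpunga, and Bosonga Bofeki \cite{KMKB1} study the system
\begin{align}
X_t&=\xi+\int_0^tb_u\,du+\int_0^t\sigma_u\,dB_u+\int_0^t\!\!\int_E\beta_u(e)\,\widetilde N(du,de),\label{eq:X}\\
Y_t&=g(X_1,\mu_1)+\int_t^1f_u\,du+\K_1-\K_t-\int_t^1Z_u\,dB_u-\int_t^1\!\!\int_EU_u(e)\,\widetilde N(du,de).\label{eq:Y}
\end{align}
Here $\mu_t$ is the law of $X_t$, and $b,\sigma,\beta$ are Lipschitz functions of $X_{t-}$, $\mu_t$, and a control $\alpha_t$. The Lipschitz generator $f$ also depends on $(Y,Z,U)$ and the law of $Y$. The source is
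\[
\K_t=\int_0^t\langle\varrho,A^0(X_u,\mu_u,\alpha_u)\rangle\,du,
\qquad A(x,\mu,a)=\partial\phi(x+h(a))+c(\mu),
\]
where $\varrho\in\R^d$, $\phi$ is convex, and $A^0$ is the element of least norm. Their model case is the asymmetric loss-aversion (ALA) potential
\[
\phi(z)=\sum_{k=1}^d\{\kappa_+(z_k)_++\kappa_-(z_k)_-\}+\frac{\alpha_A}2|z|^2,\qquad\kappa_->\kappa_+>0.
\]

Replacing $A^0$ by its Yosida approximation $A^\lambda$ produces the two squared errors
\begin{align*}
\mathcal S(\lambda)&=\sup_{P\in\Pcal}\E^P\int_0^1|(A^\lambda-A^0)(X_t,\mu_t,\alpha_t)|^2dt,\\
\mathcal R(\lambda)&=\sup_{P\in\Pcal}\E^P\Big[\sup_t|Y^\lambda_t-Y_t|^2+\sup_t|\K^\lambda_t-\K_t|^2
+\int_0^1\!\big(|Z_t^\lambda-Z_t|_{a_t^P}^2+\|U_t^\lambda-U_t\|_\Pi^2\big)dt\Big].
\end{align*}
Both depend on how long $X_t+h(\alpha_t)$ stays near the set where $\partial\phi$ jumps. For the ALA potential, a nondegenerate diffusion, and a control with square-integrable derivative, \cite{KMKB1} proves that a layer of width $r$ has expected occupation $O(r)$. Under a moment condition of order $2+\delta$, it bounds both errors by $C\lambda^{\delta/(3+\delta)}$. The sequel \cite{KMKB2} obtains $\mathcal S(\lambda)=O(\lambda)$ and the sharp order $\mathcal R(\lambda)=O(\lambda^2)$ for separable piecewise quadratic potentials, again for absolutely continuous motion. Rougher interfaces are listed as an open direction in \cite{KMKB1}.

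An adapted interface without any regularity can simply follow the state. A deterministic one cannot, and \cite[Proposition~4.13]{KMKB1} shows that it needs no regularity when the suprema of the marginal densities are integrable in time, uniformly over $\Pcal$. Brownian motion satisfies this condition, and one might expect uniform ellipticity to be enough. We prove that it is not, and we determine the loss.

Earlier work bears on this question from three sides. First, Krylov's estimate \cite{Krylov1976,Krylov1980} bounds the expected occupation of a space-time set by the power $1/(d+1)$ of its volume. After projection, it gives the exponent $m/(m+1)$ for a flat interface of codimension $m$, so that upper bound is classical for continuous processes. For a curved hypersurface it gives only $1/(d+1)$, and it does not use time regularity.

Second, uniformly elliptic martingales can concentrate at a prescribed time, as shown by Fabes and Kenig \cite{FabesKenig} and by Gurel-Gurevich, Peres, and Zeitouni \cite{GPZ}. The range of $L^p$ estimates for one-dimensional parabolic equations with measurable coefficients is studied by Krylov \cite{Krylov2016} and by Dong and Li \cite{DongLi}. Our problem requires concentration that survives integration in time and lies along a single curve of prescribed regularity. Our iteration is in the spirit of the laminates of Astala, Faraco, and Sz\'ekelyhidi \cite{AFS}, and it uses the parabolic Monge--Amp\`ere structure behind \cite{Krylov1976}. The additional ingredient is a schedule that lets one curve visit all the regions of high density.

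Third, the H\"older exponent $1/2$ is known to be critical for parabolic measure \cite{KaufmanWu} and for the pathwise supremum of Brownian local times over curves \cite{BassBurdzy}. In the latter problem the curve is chosen after the path is seen. Here it is fixed in advance, and only the model varies.

Write $\nu=p(2s-1)\in(0,1)$ when the shift has smoothness $s$ in $L^p$, and $\nu=0$ when it is merely Borel (Definition~\ref{def:index}). Set
\[
\theta_m(\nu)=\frac{m+\nu}{m+1}.
\]
Under Assumptions~\ref{H0}--\ref{Hmom}, the results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item A Krylov-type inequality holds for each elementary symmetric function of the Hessian of a time-dependent convex function (Theorem~\ref{thm:hessian}). In particular, the layer around the boundary of any deterministically moving convex set has occupation $O(r^{1/2})$, in every dimension.
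\item The layer around a deterministically shifted subspace of codimension $m$ has occupation $O(r^{\theta_m(\nu)})$ (Theorem~\ref{thm:occ}).
\item For a general convex potential and a bounded deterministic control (Theorem~\ref{thm:yosida}),
\[
\mathcal S(\lambda)\le C\lambda^{(1+\nu)/2},\qquad\mathcal R(\lambda)\le C\lambda^{1+\nu}.
\]
\item None of the occupation or Yosida exponents in (i)--(iii) can be increased, even for $X=\xi+B$ and the ALA potential (Theorem~\ref{thm:lower}). Moreover, linear occupation and the rates of \cite{KMKB2} fail by a power in arbitrarily narrow bands (Theorem~\ref{thm:narrow}).
\end{enumerate}
For example, weaken the condition $\alpha\in H^1$ of \cite{KMKB1} to a deterministic $\alpha\in H^s$. The optimal exponent for $\mathcal S$ is then $2s-\frac12$ when $\frac12<s<\frac34$, and every exponent below $1$ holds when $s\ge\frac34$.

Optimality always refers to exponents that hold for every band. The band in Theorem~\ref{thm:lower} depends on how closely the exponent is approached, and we do not determine the best exponent for a fixed band. Our moment assumption is stronger than that of \cite{KMKB1}, and for general potentials we require nondegeneracy in all directions. Section~1 fixes the framework, Section~2 proves the transport inequality, Section~3 derives the upper bounds, Section~4 constructs the examples, and Section~5 concludes.

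\section{Framework and Preliminary Estimates}

\subsection{Models, source, and regularity of the interface}

The Poisson measure has compensator $\Pi(de)dt$. We write $\|\cdot\|_\Pi$ for the norm of $L^2(\Pi)$, $|z|_a^2=zaz^\top$, and $q_t=\sigma_ta_t^P\sigma_t^\top$. The norm of $L^n(P)$ is $\|\cdot\|_n$, the closed ball is $\B(x,r)$, and $\B=\B(0,1)$. We omit $P$ when it is fixed. Positive constants $c,C$ may change between lines and never depend on $P$, $r$, or $\lambda$.

\begin{hypothesis}[Underlying system]\label{H0}
The models and coefficients are as in \cite[Section~1, Assumptions~1.5--1.7]{KMKB1}. In particular, the law of $\xi$ does not depend on $P$, and $(B,\widetilde N)$ has the martingale representation property under each $P$. The map $h$ is Lipschitz, $c(\cdot)$ is bounded, and $|v|\le C(1+|z|)$ whenever $v\in\partial\phi(z)$.
\end{hypothesis}

Under this assumption, the system has a unique square-integrable solution with either $A^0$ or $A^\lambda$ \cite[Theorem~2.8 and Section~4]{KMKB1}. For fixed $(\mu,a)$, put $J_\lambda=(I+\lambda A)^{-1}$ and $A^\lambda=(I-J_\lambda)/\lambda$. We use the standard relations
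\begin{equation}\label{eq:res}
A^\lambda(x)\in A(J_\lambda x),\qquad|J_\lambda x-x|=\lambda|A^\lambda(x)|\le\lambda|A^0(x)|.
\end{equation}

\begin{hypothesis}[Nondegeneracy]\label{Hell}
There is $c_*>0$ such that $q_t\ge c_*I$, $dt\otimes P$-a.e., for every $P\in\Pcal$.
\end{hypothesis}

\begin{hypothesis}[Moments]\label{Hmom}
Under each $P$ there is a random variable $\Xi\ge1$ such that
\[
\sup_t|X_t|\le\Xi,\qquad|b_t|+(\tr q_t)^{1/2}+\|\beta_t\|_\Pi\le\Xi\quad dt\otimes P\text{-a.e.},
\]
and $\sup_P\E^P\Xi^n<\infty$ for every $n$.
\end{hypothesis}

By \cite[Theorem~2.4]{KMKB1}, Assumption~\ref{Hmom} holds if the control is bounded and the higher-moment condition \cite[Assumption~1.8]{KMKB1} holds for every order. Our occupation estimates use only \eqref{eq:X}, with predictable coefficients, and Assumptions~\ref{Hell}--\ref{Hmom}. They therefore apply to orthogonal projections of $X$ as well.

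\begin{definition}[Regularity index]\label{def:index}
Every deterministic Borel path $H:[0,1]\to\R^d$ has index $0$. It has index $\nu\in(0,1)$ if, for some $p\in[1,\infty)$, it belongs to $L^p$ and
\begin{equation}\label{eq:index}
\int_0^{1-u}|H_{t+u}-H_t|^p\,dt\le C_Hu^{sp}\quad(0<u<1),\qquad s=\frac12+\frac\nu{2p}.
\end{equation}
\end{definition}

Condition \eqref{eq:index} defines the Besov space $B^s_{p,\infty}$. Since $B^{s'}_{p,\infty}\subset W^{s,p}\subset B^s_{p,\infty}$ for $s'>s$, the optimal exponents are the same on the Sobolev scale.

\subsection{Exponential smoothing of convex functions}

Let $\Ccal$ be the set of convex $1$-Lipschitz functions on $\R^d$. Let $k_\ell$ be the probability density proportional to $e^{-|x|/\ell}$. For a convex function $\psi$, set
\[
\psi_\ell=\psi*k_\ell,\qquad\omega_r\psi(x)=\diam\partial\psi\big(\B(x,r)\big).
\]

\begin{lemma}[Smoothing estimates]\label{lem:smooth}
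Let $\psi\in\Ccal$. Then $\psi_\ell\in\Ccal\cap C^2$, $\Delta\psi_\ell\le1/\ell$, and $\psi\le\psi_{\ell'}\le\psi_\ell$ for $\ell'\le\ell$. Moreover,
\begin{gather}
D^2\psi_\ell(x+y)\le e^{|y|/\ell}D^2\psi_\ell(x),\label{eq:shift}\\
\ell\,\omega_\ell\psi(x)+\psi_\ell(x)-\psi(x)\le C\ell^2\Delta\psi_\ell(x),\label{eq:osc}
\end{gather}
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
We have $\partial_{ij}\psi_\ell=\partial_i\psi*\partial_jk_\ell$ and $|\nabla k_\ell|=k_\ell/\ell$. This gives the regularity and the bound on the Laplacian. The map $\ell\mapsto\int\psi(x+\ell z)k_1(z)dz$ is even and convex, hence nondecreasing for $\ell\ge0$. Since $D^2\psi$ is a nonnegative matrix-valued measure, \eqref{eq:shift} follows from $k_\ell(x+y)\le e^{|y|/\ell}k_\ell(x)$.

For \eqref{eq:osc}, rescale and translate so that $\ell=1$ and $x=0$. Subtract a supporting affine function, so that $\psi\ge0=\psi(0)$. Integration by parts gives
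\[
\Delta\psi_1(0)=\int\nabla\psi(z)\cdot\frac z{|z|}\,k_1(z)\,dz.
\]
Let $F$ be the restriction of $\psi$ to a ray from $0$. Then $F'$ is nonnegative and nondecreasing, so
\[
\int_0^\infty F(u)u^{d-1}e^{-u}du\le C\int_0^\infty F'(u)(1+u)^{d-1}e^{-u}du\le C\int_0^\infty F'(u)u^{d-1}e^{-u}du.
\]
The first inequality uses Fubini's theorem. The second bounds the integral over $[0,1]$ by a multiple of that over $[1,2]$. Integrating over rays yields $\psi_1(0)\le C\Delta\psi_1(0)$.

If $v\in\partial\psi(x')$ and $|x'|\le1$, then $\psi(z)\ge\langle v,z-x'\rangle\ge|v|$ on $\{\langle v,z\rangle\ge2|v|\}$. Hence $|v|\le C\psi_1(0)$, which completes the proof.
\end{proof}

\subsection{It\^o's formula with a weight}

For $u\in C^2$ with bounded first and second derivatives, define
\[
\Lcal_tu=\frac12\tr\big(q_tD^2u(X_{t-})\big)+\int_E\big[u(X_{t-}+\beta_t(e))-u(X_{t-})-\nabla u(X_{t-})\cdot\beta_t(e)\big]\Pi(de).
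\]
This expression is linear in $u$, and
\begin{equation}\label{eq:Lpos}
\Lcal_tu\ge\tfrac12c_*\Delta u(X_{t-})\ge0\qquad\text{for convex }u.
\end{equation}
Since $X$ has no fixed jump times, we may replace $X_{t-}$ by $X_t$ under expectations and time integrals. To bound higher moments by duality, we insert a weight into It\^o's formula.

\begin{lemma}[Weighted It\^o estimate]\label{lem:ito}
Assume \ref{Hmom}. Let $1<\gamma<\infty$ and $0\le\Theta\in L^\gamma(P)$. There is a deterministic nondecreasing function $V$, with $V_0=0$ and $V_1\le C_\gamma\|\Theta\|_\gamma$, such that for all $u$ as above and all $t'\le t''$,
\begin{equation}\label{eq:ito}
\Big|\E\big[\Theta\{u(X_{t''})-u(X_{t'})\}\big]-\int_{t'}^{t''}\E[\Theta\Lcal_tu]\,dt\Big|\le\|\nabla u\|_\infty(V_{t''}-V_{t'}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathsf M=(\mathsf M^i)_{i\le d}$ be the martingale part of $X$, so that $\sup_t|\mathsf M_t|\le3\Xi$. Let $\Theta_t=\E[\Theta\mid\mathcal F_t]$, and set
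\[
V_t=\E\Big[\Theta\int_0^t|b_{t'}|\,dt'\Big]+\sum_{i=1}^d\E\int_{(0,t]}\big|d[\Theta,\mathsf M^i]\big|.
\]
The Kunita--Watanabe, H\"older, BDG, and Doob inequalities give the bound on $V_1$.

It\^o's formula reads $du(X_t)=(\Lcal_tu+\nabla u(X_t)\cdot b_t)\,dt+d\mathsf M^u_t$. The local martingale $\mathsf M^u$ has continuous part $\int\nabla u(X_{t-})\cdot d\mathsf M^c_t$, and each of its jumps is at most $\|\nabla u\|_\infty$ times the size of the jump of $\mathsf M$. Therefore
\[
[\mathsf M^u]\le\|\nabla u\|_\infty^2\sum_i[\mathsf M^i],\qquad
\big|d[\Theta,\mathsf M^u]\big|\le\|\nabla u\|_\infty\sum_i\big|d[\Theta,\mathsf M^i]\big|.
\]
By the first bound, $\sup_t|\mathsf M^u_t|$ has all moments. Thus $\E[\Theta(\mathsf M^u_{t''}-\mathsf M^u_{t'})]=\E\int_{(t',t'']}d[\Theta,\mathsf M^u]$, and the second bound gives \eqref{eq:ito}.
\end{proof}

\section{A Transport Inequality for Moving Convex Functions}

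Let $S_m$ denote the $m$th elementary symmetric function of the eigenvalues of a symmetric matrix. Thus $S_1$ is the trace and $S_d$ is the determinant. For a finite measure $\pi$ on $\R^d$ and $1\le m\le d$, define
\[
\Qcal_m(\pi)=\sup_{\psi\in\Ccal\cap C^2}\int S_m(D^2\psi)^{1/(m+1)}\,d\pi.
\]
This functional is positively homogeneous and weakly lower semicontinuous. We shall bound it along the flow of laws of $X$. Since the supremum is taken separately at each time, the bound applies to convex functions with no time regularity.

We use two classical facts \cite{Brenier}, \cite[Section~4]{McCann}. The pointwise Hessian of a convex function is understood in Aleksandrov's sense; it is the density of the absolutely continuous part of the distributional Hessian.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item Let $\pi=G\,dx$ be a probability measure with $G>0$ and finite second moment. There is $u\in\Ccal$, its Brenier potential, such that $\nabla u$ pushes $\pi$ to the uniform law on $\B$. It satisfies $\det D^2u=|\B|\,G$ a.e.
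\item Every finite convex function $w$ satisfies $\int_{\R^d}\det D^2w\,dx\le|\partial w(\R^d)|$.
\end{enumerate}

\begin{lemma}[Static estimate]\label{lem:static}
In the setting of \textup{(T1)}, with $\Delta u$ the distributional Laplacian,
\[
\Qcal_m(\pi)^{1+1/m}\le2^{d/m}\int G\,d(\Delta u).
\]
\end{lemma}

\begin{proof}
Fix $\psi\in\Ccal\cap C^2$. The matrix $\mathsf S=D^2u$ is positive definite a.e., so we may set $\mathsf T=\mathsf S^{-1/2}D^2\psi\,\mathsf S^{-1/2}\ge0$. The function $u+\psi$ is convex and $2$-Lipschitz. By (T1) and (T2),
\[
\int\det(I+\mathsf T)\,d\pi=\frac1{|\B|}\int\det D^2(u+\psi)\,dx\le2^d.
\]
By the min-max principle, each ordered eigenvalue of $D^2\psi=\mathsf S^{1/2}\mathsf T\mathsf S^{1/2}$ is at most $\tr\mathsf S$ times the corresponding eigenvalue of $\mathsf T$. Hence
\[
S_m(D^2\psi)\le(\tr\mathsf S)^mS_m(\mathsf T)\le(\tr\mathsf S)^m\det(I+\mathsf T).
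\]
H\"older's inequality now gives
\[
\int S_m(D^2\psi)^{1/(m+1)}d\pi\le2^{d/(m+1)}\Big(\int\tr\mathsf S\,d\pi\Big)^{m/(m+1)}.
\]
Finally, $\int\tr\mathsf S\,d\pi\le\int G\,d(\Delta u)$ because the singular part of $\Delta u$ is nonnegative.
\end{proof}

The next proof shows that the right-hand side in Lemma~\ref{lem:static} is controlled by the rate of increase of a maximal correlation. The monotonicity of maximal correlations in convex order is known; see Wiesel and Zhang \cite{WieselZhang}. Serre \cite{Serre} uses Brenier maps to prove related determinant inequalities.

\begin{theorem}[Hessian occupation inequality]\label{thm:hessian}
Assume \ref{Hell} and \ref{Hmom}. Let $1\le m\le d$, $1<\gamma<\infty$, and $0\le\Theta\in L^\gamma(P)$. Define $\pi_t(dx)=\E[\Theta\one_{\{X_t\in dx\}}]$. Then
\begin{equation}\label{eq:hessian}
\Big(\int_0^1\Qcal_m(\pi_t)^{1+1/m}\,dt\Big)^{m/(m+1)}\le C_\gamma\|\Theta\|_\gamma.
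\end{equation}
For $\Theta=1$, one has the explicit bound
\[
\int_0^1\Qcal_m(\mu_t)^{1+1/m}\,dt\le\frac{2^{1+d/m}}{c_*}\,\E\Big[|X_1-X_0|+\int_0^1|b_t|\,dt\Big].
\]
\end{theorem}

\begin{proof}
By homogeneity, assume $\E\Theta=1$. The flow $t\mapsto\pi_t$ is weakly continuous.

\medskip\noindent\emph{Step 1: the maximal correlation.}
Fix $\ell>0$. Let $\pi_t^\ell=\pi_t*k_\ell=G_t\,dx$, and let $u^t$ be its Brenier potential. Let $\mathcal E_t$ be the supremum of $\int\langle x,y\rangle$ over all couplings of $\pi_t^\ell$ with the uniform law on $\B$. Young's inequality for $u^t$ and its conjugate gives, for every $t'$,
\[
\mathcal E_{t'}\le\int u^t\,d\pi_{t'}^\ell+\frac1{|\B|}\int_\B(u^t)^*\,dy.
\]
For $t'=t$, the coupling $y=\nabla u^t(x)$ gives equality. Consequently,
\begin{equation}\label{eq:corr}
\mathcal E_t-\mathcal E_{t'}\ge\E\big[\Theta\{u^t_\ell(X_t)-u^t_\ell(X_{t'})\}\big]\qquad(t,t'\in[0,1]).
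\end{equation}
Taking $t=0$ and $t'=1$ yields $\mathcal E_1-\mathcal E_0\le\E[\Theta|X_1-X_0|]$.

\medskip\noindent\emph{Step 2: its rate of increase.}
For $t'<t$, combine \eqref{eq:corr}, \eqref{eq:ito}, and \eqref{eq:Lpos}:
\[
(\mathcal E_t+V_t)-(\mathcal E_{t'}+V_{t'})\ge\frac{c_*}2\int_{t'}^t\!\int\Delta u^t_\ell\,d\pi_{t''}\,dt''\ge0.
\]
Thus $\mathcal E+V$ is nondecreasing. Fix a point $t$ at which it is differentiable, divide by $t-t'$, and let $t'\uparrow t$. The function $\Delta u^t_\ell$ is fixed, bounded, and continuous. Hence, by Lemma~\ref{lem:static},
\[
(\mathcal E+V)'(t)\ge\frac{c_*}2\int\Delta u_\ell^t\,d\pi_t=\frac{c_*}2\int G_t\,d(\Delta u^t)\ge c_*2^{-1-d/m}\Qcal_m(\pi^\ell_t)^{1+1/m}.
\]

\medskip\noindent\emph{Step 3: removal of the smoothing.}
The derivative of a nondecreasing function integrates to at most its total increase. Therefore
\[
\int_0^1\Qcal_m(\pi^\ell_t)^{1+1/m}dt\le\frac{2^{1+d/m}}{c_*}\big(\E[\Theta|X_1-X_0|]+V_1\big).
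\]
Let $\ell\downarrow0$, using lower semicontinuity and Fatou's lemma. The right-hand side is at most $C\|\Theta\|_\gamma$, and $\|\Theta\|_\gamma\ge1$, which proves \eqref{eq:hessian}. If $\Theta=1$, then $V_1=\E\int_0^1|b_t|dt$.
\end{proof}

\begin{corollary}[Arbitrary deterministic motion]\label{cor:convex}
Assume \ref{Hell} and \ref{Hmom}. Let $(t,x)\mapsto\psi^t(x)$ be deterministic and Borel, with $\psi^t\in\Ccal$. For $2\le n<\infty$ and $r>0$,
\[
\Big\|\int_0^1\omega_r\psi^t(X_t)\,dt\Big\|_n\le C_nr^{1/2}.
\]
In particular, for every deterministic Borel family of nonempty closed convex sets $\mathcal K_t\ne\R^d$,
\[
\Big\|\int_0^1\one_{\{\dist(X_t,\partial\mathcal K_t)\le r\}}\,dt\Big\|_n\le C_nr^{1/2}.
\]
The constants do not depend on the family.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:smooth} gives $\omega_r\psi^t\le Cr\Delta\psi^t_r\le Cr^{1/2}(\Delta\psi^t_r)^{1/2}$. Hence $\E[\Theta\,\omega_r\psi^t(X_t)]\le Cr^{1/2}\Qcal_1(\pi_t)$. Integrate in time, apply \eqref{eq:hessian} with $\gamma=n/(n-1)$, and take the supremum over $\|\Theta\|_\gamma=1$.

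For the second bound, take $\psi^t=\dist(\cdot,\mathcal K_t)$. At a boundary point, its subdifferential contains both $0$ and a unit normal. Thus $\omega_r\psi^t\ge1$ on the layer.
\end{proof}

\section{Occupation Bounds and Yosida Rates}

\subsection{Gain from time regularity}

Call $(\psi,m)$ an \emph{admissible pair} if either $m=1$ and $\psi\in\Ccal$, or $m=d\ge2$ and $\psi(x)=|x|$. For a weight $\Theta\ge0$ with $\|\Theta\|_\gamma=1$, set
\[
\Gamma_\ell(t,y)=\E\big[\Theta\,\Lcal_t\{\psi_\ell(\cdot+y)\}\big],\qquad\Gamma^*_\ell(t)=\sup_{y\in\R^d}\Gamma_\ell(t,y).
\]
By \eqref{eq:Lpos} and \eqref{eq:shift}, for a.e.\ $t$ and all $y,y'$,
\begin{equation}\label{eq:Gamma}
\Gamma_\ell(t,y)\ge\tfrac12c_*\E[\Theta\Delta\psi_\ell(X_t+y)],\qquad\Gamma_\ell(t,y')\le e^{|y-y'|/\ell}\,\Gamma_\ell(t,y).
\end{equation}

\begin{lemma}[Estimate uniform in the shift]\label{lem:Gamma}
Assume \ref{Hell} and \ref{Hmom}. For every admissible pair and every $\ell>0$,
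\[
\|\Gamma_\ell^*\|_{L^{1+1/m}(0,1)}\le C_\gamma\,\ell^{-1/(m+1)}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the Laplacian.}
We claim that every finite measure $\pi$ satisfies
\begin{equation}\label{eq:lap}
\sup_y\int\Delta\psi_\ell(x+y)\,\pi(dx)\le C\ell^{-1/(m+1)}\Qcal_m(\pi).
\end{equation}
For $m=1$, this follows from $\Delta\psi_\ell\le\ell^{-1/2}(\Delta\psi_\ell)^{1/2}$.

Let $m=d\ge2$. The Hessian of $(r^2+|x-y|^2)^{1/2}$ is at least $(3r)^{-1}I$ on $\B(y,r)$, so
\[
\pi(\B(y,r))\le(3r)^{m/(m+1)}\Qcal_m(\pi).
\]
Since $\Delta|x|=(m-1)/|x|$ and $k_\ell$ decays exponentially,
\[
\Delta\psi_\ell(x)\le\frac C{\ell+|x|}\le C\sum_{j\ge0}(2^j\ell)^{-1}\one_{\{|x|\le2^j\ell\}}.
\]
Summing the resulting geometric series proves \eqref{eq:lap}.

\medskip\noindent\emph{Step 2: the jumps.}
Put $\mathsf R(x,z)=\psi_\ell(x+z)-\psi_\ell(x)-\nabla\psi_\ell(x)\cdot z$. If $|z|\le\ell$, Taylor's formula and \eqref{eq:shift} give $\mathsf R(x,z)\le C|z|^2\Delta\psi_\ell(x)$. If $2^{j-1}\ell<|z|\le2^j\ell$ with $j\ge1$, apply \eqref{eq:osc} to $\psi_\ell$ at scale $2^j\ell$:
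\[
\mathsf R(x,z)\le|z|\,\omega_{2^j\ell}\psi_\ell(x)\le C|z|^2\,(k_\ell*\Delta\psi_{2^j\ell})(x).
\]
It follows that
\[
\Lcal_t\{\psi_\ell(\cdot+y)\}\le C\,\Xi^2\Big(\Delta\psi_\ell+\sum_{j\ge1}k_\ell*\Delta\psi_{2^j\ell}\Big)(X_{t-}+y).
\]
Let $\widetilde\pi_t(dx)=\E[\Theta\Xi^2\one_{\{X_t\in dx\}}]$. Convolution with $k_\ell$ is an average of translations. Applying \eqref{eq:lap} at each scale $2^j\ell$ therefore gives
\[
\Gamma_\ell^*(t)\le C\ell^{-1/(m+1)}\Qcal_m(\widetilde\pi_t).
\]
Since $\|\Theta\Xi^2\|_{(1+\gamma)/2}\le C_\gamma$, Theorem~\ref{thm:hessian} completes the proof.
\end{proof}

\begin{theorem}[Occupation of a deterministic rough interface]\label{thm:occ}
Assume \ref{Hell} and \ref{Hmom}. Let $H$ have index $\nu\in[0,1)$, and let $2\le n<\infty$. For all $r>0$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item uniformly in $\psi\in\Ccal$,
\[
\sup_P\Big\|\int_0^1\omega_r\psi(X_t+H_t)\,dt\Big\|_n\le Cr^{(1+\nu)/2};
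\]
\item for every linear subspace $L$ of codimension $m\ge1$,
\[
\sup_P\Big\|\int_0^1\one_{\{\dist(X_t+H_t,L)\le r\}}\,dt\Big\|_n\le Cr^{(m+\nu)/(m+1)}.
\]
\end{enumerate}
In \textup{(b)}, nondegeneracy is needed only on $L^\perp$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.}
For (b), project onto $L^\perp$, so that $d=m$ and $L=\{0\}$. For $\psi=|\cdot|$, we have $\one_{\{|x|\le r\}}\le\omega_r\psi(x)$. By duality, both statements follow once we prove, for admissible pairs and $\|\Theta\|_{n/(n-1)}=1$, that
\[
\E\Big[\Theta\int_0^1\omega_r\psi(X_t+H_t)\,dt\Big]\le Cr^{\theta_m(\nu)}.
\]
The left-hand side is nondecreasing in $r$ and at most $2$. By \eqref{eq:osc} and \eqref{eq:Gamma}, it is also at most $Cr\mathcal A(r)$, where
\[
\mathcal A(\ell)=\int_0^1\Gamma_\ell(t,H_t)\,dt.
\]
It therefore suffices to find an integer $R\ge2$ such that
\begin{equation}\label{eq:goal}
\mathcal A(\ell)\le C\ell^{-(1-\nu)/(m+1)}\qquad\text{for }\ell=R^{-k},\ k\ge0.
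\end{equation}
For $\nu=0$, this follows from Lemma~\ref{lem:Gamma}. Assume $\nu>0$.

\medskip\noindent\emph{Step 2: change of scale at a fixed shift.}
Let $\ell=R^{-k}$ and $\ell'=\ell/R$. Divide $[0,1]$ into intervals $I_j=[j\ell^2,(j+1)\ell^2]$. For $j\ge1$, put $\widehat I_j=I_{j-1}\cup I_j$, and let $V(\widehat I_j)$ be the increment of $V$ over $\widehat I_j$.

The function $w=\psi_\ell-\psi_{\ell'}$ satisfies $0\le w\le C\ell^2\Delta\psi_\ell$ and $|\nabla w|\le2$. Apply \eqref{eq:ito} to $w(\cdot+y)$ between $t'\in I_{j-1}$ and $t''=(j+1)\ell^2$, and discard the terminal term, which has a favorable sign. For a.e.\ $t'$,
\[
\int_{t'}^{t''}(\Gamma_{\ell'}-\Gamma_\ell)(t,y)\,dt\le\E[\Theta w(X_{t'}+y)]+2V(\widehat I_j)\le C\ell^2\Gamma_\ell(t',y)+2V(\widehat I_j).
\]
Averaging over $t'\in I_{j-1}$ gives
\begin{equation}\label{eq:local}
\int_{I_j}\Gamma_{\ell'}(t,y)\,dt\le C\int_{\widehat I_j}\Gamma_\ell(t,y)\,dt+2V(\widehat I_j).
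\end{equation}
This constant depends only on $d$ and $c_*$. In particular, it does not depend on $R$.

\medskip\noindent\emph{Step 3: times of large displacement.}
Let $y_j$ be the average of $H$ over $\widehat I_j$, and set
\[
\mathcal B=I_0\cup\bigcup_{j\ge1}\{t\in\widehat I_j:|H_t-y_j|>\ell'\}.
\]
Jensen's inequality and \eqref{eq:index} give
\[
\sum_{j\ge1}\int_{\widehat I_j}|H_t-y_j|^pdt\le\frac2{\ell^2}\int_0^{2\ell^2}C_Hu^{sp}\,du\le C\ell^{2sp}=C\ell^{p+\nu}.
\]
By Markov's inequality, $|\mathcal B|\le\ell^2+CR^p\ell^\nu$. H\"older's inequality and Lemma~\ref{lem:Gamma} then yield
\begin{equation}\label{eq:bad}
\int_{\mathcal B}(\Gamma^*_\ell+\Gamma^*_{\ell'})\,dt\le C_R\,\ell^{-(1-\nu)/(m+1)}.
\end{equation}

\medskip\noindent\emph{Step 4: iteration.}
For $t\in\widehat I_j\setminus\mathcal B$, \eqref{eq:Gamma} allows us to exchange $H_t$ and $y_j$ in $\Gamma_\ell$ or $\Gamma_{\ell'}$ at the cost of a factor $e$. Sum \eqref{eq:local} over $j$ with $y=y_j$, and use \eqref{eq:bad} on $\mathcal B$. Since $V_1\le C$, we obtain
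\[
\mathcal A(\ell/R)\le C_1\mathcal A(\ell)+C_R\,\ell^{-(1-\nu)/(m+1)},
\]
with $C_1$ independent of $R$. Choose $R$ so that $R^{(1-\nu)/(m+1)}\ge2C_1$. The numbers $x_k=R^{-k(1-\nu)/(m+1)}\mathcal A(R^{-k})$ then satisfy $x_{k+1}\le x_k/2+C_R$. Lemma~\ref{lem:Gamma} bounds $x_0$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Regularization rates for a general convex source}

\begin{theorem}[Yosida rates]\label{thm:yosida}
Assume \ref{H0}--\ref{Hmom}. Let $\alpha$ be deterministic and bounded, and let $H=h(\alpha)$ have index $\nu\in[0,1)$. Then, for $0<\lambda\le1$,
\[
\mathcal S(\lambda)\le C\lambda^{(1+\nu)/2},\qquad\mathcal R(\lambda)\le C\lambda^{1+\nu}.
\]
For the ALA potential, Assumption~\ref{Hell} may be replaced by $(q_t)_{kk}\ge c_*$ for each $k$.
\end{theorem}

\begin{proof}
Write $\theta=(1+\nu)/2$ and $\mathsf D_t=(A^\lambda-A^0)(X_t,\mu_t,\alpha_t)$.

\medskip\noindent\emph{Step 1: the source.}
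For $j\ge1$, let $\Omega_j=\{j\le\Xi<j+1\}$. On this event, $|A^0|\le C_2j$ along the path. By \eqref{eq:res},
\[
|\mathsf D_t|\le\omega_{C_2j\lambda}\phi(X_t+H_t),
\]
and the ball in this expression lies in $\{|z|<C_3j\}$. All subgradients of $\phi$ on that open set have norm at most $C_4j$. There, $\phi$ agrees with its infimal convolution with $C_4j|\cdot|$, which has the form $C_4j\psi^{(j)}$ with $\psi^{(j)}\in\Ccal$. H\"older's inequality and Theorem~\ref{thm:occ}(a), with $n=4$, give
\[
\Big\|\int_0^1|\mathsf D_t|\,dt\Big\|_2\le C\sum_{j\ge1}j\,P(\Omega_j)^{1/4}(j\lambda)^\theta\le C\lambda^\theta.
\]
Since $|\mathsf D_t|\le C\Xi$, it follows that
\[
\E\int_0^1|\mathsf D_t|^2dt\le C\lambda^\theta,\qquad\E\sup_t|\K^\lambda_t-\K_t|^2\le C\lambda^{2\theta}.
\]
The ALA operator and its resolvent act coordinatewise, so in that case the argument applies to each coordinate of $X$ separately.

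\medskip\noindent\emph{Step 2: the backward equation.}
We follow the idea of \cite{KMKB2} and integrate the source before squaring. Put
\[
\bar\K=\K^\lambda-\K,\qquad\bar Y=Y^\lambda-Y+\bar\K,\qquad\bar Z=Z^\lambda-Z,\qquad\bar U=U^\lambda-U.
\]
Then $(\bar Y,\bar Z,\bar U)$ solves a BSDE with terminal value $\bar\K_1$ and no source. Its generator $\bar f$ is the difference of the two generators, and the Lipschitz condition gives
\[
\E|\bar f_t|^2\le C\,\E\big[|\bar Y_t|^2+|\bar\K_t|^2+|\bar Z_t|_{a_t^P}^2+\|\bar U_t\|_\Pi^2\big].
\]
Apply It\^o's formula to $e^{\Lambda t}|\bar Y_t|^2$, and use $2|\bar Y\bar f|\le\frac\Lambda2|\bar Y|^2+\frac2\Lambda|\bar f|^2$ with $\Lambda$ large. This yields
\[
\E\int_0^1\big(|\bar Y_t|^2+|\bar Z_t|_{a_t^P}^2+\|\bar U_t\|_\Pi^2\big)dt\le C\,\E\sup_t|\bar\K_t|^2.
\]
The equation and Doob's inequality give the same bound for $\E\sup_t|\bar Y_t|^2$. Step~1 now proves $\mathcal R(\lambda)\le C\lambda^{2\theta}$.
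\end{proof}

\begin{remark}[General dependence on the law]
Under each model the flow $\mu_t$ is deterministic. Using Corollary~\ref{cor:convex} in Step~1, the bounds with $\nu=0$ therefore extend to $A=\partial_x\Phi(x,\mu,a)$. It suffices that $\Phi$ be Borel and convex in $x$, with subgradients bounded by $C(1+|x|+|a|)$. No continuity in $\mu$ is needed.
\end{remark}

\section{Optimality of the Exponents}

In this section $b=\beta=0$, $\sigma=I$, and $h(a)=a$. Thus $X=\xi+B$ and $H=\alpha$. We work in $\R^m$ and prescribe the density $G$ of $X_t$ directly. If $G>0$ and a positive definite matrix field $F$ satisfy
\begin{equation}\label{eq:FP}
\partial_tG=\sum_{i,j}\partial_{ij}F_{ij},
\end{equation}
then \eqref{eq:FP} is the Fokker--Planck equation for the covariance density $2F/G$.

\subsection{Patterns and their iteration}

\begin{definition}[Pattern]\label{def:pattern}
A pattern consists of a smooth function $v$ with compact support in the interior of $[0,1]\times\B$, a ratio $\rho\in(0,\frac12]$, and finitely many cylinders $Q_j=[t_j,t_j+\rho^2]\times\B(x_j,\rho)$ with heights $M_j\ge0$, such that:
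\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item $1+\partial_tv>0$ and $I+D^2v>0$ everywhere, where $D^2$ is the spatial Hessian;
\item $\partial_tv=M_j$ and $D^2v=M_jI$ on $Q_j$;
\item $|x_j|\le\frac14$, and the intervals $[t_j,t_j+\rho^2]$ are pairwise disjoint subsets of $(0,1)$.
\end{enumerate}
Its \emph{duration} $\tau$ is the total length of these intervals. Its \emph{exponent} $\vartheta$ is defined by
\[
\rho^\vartheta=\rho^{m+2}\sum_j(1+M_j)^m.
\]
\end{definition}

\begin{proposition}[Models generated by a pattern]\label{prop:iterate}
Fix a pattern and $\epsilon_0\in(0,\frac12]$. There are models $\Pcal=\{P_k:k\ge0\}$ and a deterministic $1/2$-H\"older path $H$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item The models satisfy Assumptions~\ref{H0}--\ref{Hmom}, and under each of them $X$ is a diffusion with smooth coefficients. Every value of $a^{P_k}/2$ is either a value of $(1+\partial_tv)(I+D^2v)^{-1}$ or of the form $(1+z)^{-1}I$ with $|z|\le\epsilon_0$.
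\item If $\tau\le\rho^\nu$ with $0\le\nu<1$, then $H$ satisfies \eqref{eq:index} for every $p\in[1,\infty)$.
\item For $0<r\le1$,
\[
\sup_k\E^{P_k}\int_0^1\one_{\{|X_t+H_t|\le r\}}\,dt\ge cr^\vartheta.
\]
\item Suppose $m=1$ and $\vartheta<1$. Take the ALA potential with $c(\cdot)=0$, $\varrho=1$, and $f=g=0$. Then $\mathcal S(\lambda)\ge c\lambda^\vartheta$ and $\mathcal R(\lambda)\ge c\lambda^{2\vartheta}$ for all small $\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the basic solution.}
Set
\[
\widehat G=\det(I+D^2v),\qquad\widehat F=(1+\partial_tv)\cof(I+D^2v),
\]
with $\cof=1$ when $m=1$. The cofactor matrix of a Hessian is symmetric and divergence free. Hence
\[
\sum_{i,j}\partial_{ij}\widehat F_{ij}=\sum_{i,j}\cof(I+D^2v)_{ij}\,\partial_{ij}\partial_tv=\partial_t\widehat G.
\]
Thus $(\widehat G,\widehat F)$ solves \eqref{eq:FP}, and $\widehat F/\widehat G=(1+\partial_tv)(I+D^2v)^{-1}$. The pair equals $(1,I)$ near the boundary of $[0,1]\times\B$. By (P2), it equals $(1+M_j)^m(1,I)$ on $Q_j$.

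\medskip\noindent\emph{Step 2: substitution.}
Let $\mathsf u$ be smooth, zero on $\B$, and equal to $|x|$ outside $\B(0,2)$. Let $\chi$ be the probability density proportional to $e^{-\mathsf u(x/R_0)}$. For large $R_0$, it is constant on $\B(0,2)$ and satisfies $|\Delta\chi|\le\epsilon_0\chi$. The pair
\[
G^0=\chi+t\Delta\chi,\qquad F^0=\chi I
\]
solves \eqref{eq:FP}. It equals $\chi(0)(1,I)$ on $[0,1]\times\B$, which is the only cylinder of generation $0$.

Suppose $(G^k,F^k)=G_Q(1,I)$, with $G_Q$ constant, on each cylinder $Q=[t_Q,t_Q+\rho^{2k}]\times\B(x_Q,\rho^k)$ of generation $k$. Define
\[
(G^{k+1},F^{k+1})(t,x)=G_Q\,(\widehat G,\widehat F)\Big(\frac{t-t_Q}{\rho^{2k}},\frac{x-x_Q}{\rho^k}\Big)\quad\text{on }Q,
\]
and leave the pair unchanged elsewhere. The rescaled copies of the $Q_j$ form generation $k+1$. By (P3), cylinders of one generation have disjoint time intervals.

Each pair is smooth, and it solves \eqref{eq:FP} by parabolic scaling. Moreover, $G^k(0,\cdot)=\chi$. The density $G^k$ is the product of $G^0$ and rescaled copies of $\widehat G$, with at most one nontrivial factor from each earlier generation at any point. Consequently,
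\begin{equation}\label{eq:loglip}
|\nabla_x\log G^k|\le C\rho^{-k}.
\end{equation}

\medskip\noindent\emph{Step 3: the models.}
The matrix $F^k/G^k$ takes only the values listed in (a). By (P1) and compactness, these lie in a band independent of $k$. For each $k$, all derivatives of this matrix are bounded.

Take independent $\xi$, $W$, and $N$, where $\xi$ has density $\chi$, $W$ is a Brownian motion, and $N$ is a Poisson measure. Solve
\[
dX_t=(2F^k/G^k)^{1/2}(t,X_t)\,dW_t,\qquad X_0=\xi,
\]
and let $P_k$ be the law of $(\xi,B,N)$ with $B=X-\xi$. The triples $(\xi,B,N)$ and $(\xi,W,N)$ generate the same augmented filtration, so the representation property holds. Assumption~\ref{Hell} is immediate, and Assumption~\ref{Hmom} follows from BDG and the exponential tails of $\chi$.

To identify the law of $X_t$, test \eqref{eq:FP} against the solution of the backward Kolmogorov equation with smooth compactly supported data at time $t$. This solution has bounded derivatives, while $(G^k,F^k)$ and their derivatives decay exponentially. Integration by parts shows that $X_t$ has density $G^k(t,\cdot)$ under $P_k$. This proves (a).

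\medskip\noindent\emph{Step 4: the interface.}
By (P3), there is $\mathsf y\in C_c^\infty((0,1);\R^m)$ with $|\mathsf y|\le\frac14$ and $\mathsf y=x_j$ on $[t_j,t_j+\rho^2]$. Define
\[
\mathsf z^k_t=\sum_{Q\text{ of generation }k}\rho^k\,\mathsf y\Big(\frac{t-t_Q}{\rho^{2k}}\Big),\qquad\mathsf z=\sum_{k\ge0}\mathsf z^k,\qquad H=-\mathsf z.
\]
We have $|\mathsf z^k|\le\rho^k/4$ and $|\dot{\mathsf z}^k|\le C\rho^{-k}$. Hence
\[
|H_{t+u}-H_t|\le C\sum_k\min\{\rho^k,u\rho^{-k}\}\le Cu^{1/2}.
\]
The support of $\mathsf z^k$ has measure at most $\tau^k$. If $\tau\le\rho^\nu$ and $s=\frac12+\frac\nu{2p}$, then $s<1$ and $\tau^{k/p}\le\rho^{(2s-1)k}$. Therefore
\[
\|H_{\cdot+u}-H\|_{L^p(0,1-u)}\le C\sum_k\min\{\rho^{2sk},u\rho^{(2s-2)k}\}\le Cu^s,
\]
which proves (b).

\medskip\noindent\emph{Step 5: occupation.}
Let $Q$ have generation $k$, and let $t$ belong to its time interval. Then $\sum_{j<k}\mathsf z^j_t=x_Q$, and the remaining terms sum to at most $\rho^k/2$ in norm. Thus $(t,\mathsf z_t)\in Q$, and
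\begin{equation}\label{eq:along}
\int_0^1G^k(t,\mathsf z_t)\,dt\ge\sum_Q\rho^{2k}G_Q=\chi(0)\Big(\rho^2\sum_j(1+M_j)^m\Big)^k=\chi(0)\rho^{k(\vartheta-m)}.
\end{equation}
Choose $k$ with $\rho^{k+1}<r\le\rho^k$. By \eqref{eq:loglip}, $P_k(|X_t-\mathsf z_t|\le r)\ge cr^mG^k(t,\mathsf z_t)$. Integrating and using \eqref{eq:along} proves (c).

\medskip\noindent\emph{Step 6: the Yosida errors.}
Let $m=1$ and write $z=x+H_t$. Solving the resolvent equation gives $A^\lambda=z/\lambda$ on $[-\lambda\kappa_-,\lambda\kappa_+]$ and $A^\lambda=A^0/(1+\lambda\alpha_A)$ elsewhere. Consequently,
\[
A^\lambda-A^0=\mathsf d(z/\lambda)+O\big(\lambda(1+|z|)\big),\qquad
\mathsf d(y)=(y+\kappa_-)\one_{[-\kappa_-,0)}(y)+(y-\kappa_+)\one_{(0,\kappa_+]}(y).
\]
Both $\int\mathsf d=(\kappa_-^2-\kappa_+^2)/2$ and $\int\mathsf d^2$ are positive.

For a small constant $c_1$ and $\lambda\le c_1$, choose $k$ with $c_1\rho^{k+1}<\lambda\le c_1\rho^k$. By \eqref{eq:loglip},
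\[
G^k(t,\mathsf z_t+\lambda y)=\big(1+O(c_1)\big)G^k(t,\mathsf z_t)
\]
on the support of $\mathsf d$, uniformly in $t$ and $k$. Fixing $c_1$ small enough and using \eqref{eq:along}, we obtain
\[
\E^{P_k}\int_0^1\mathsf d\Big(\frac{X_t+H_t}\lambda\Big)^i\,dt\ge c\lambda\int_0^1G^k(t,\mathsf z_t)\,dt\ge c\lambda^\vartheta,\qquad i=1,2.
\]
The remainder is $O(\lambda)$ in $L^2(dt\otimes P_k)$, uniformly in $k$, and is negligible because $\vartheta<1$. The case $i=2$ gives the bound on $\mathcal S$. Since $f=g=0$, the case $i=1$ gives
\[
\E^{P_k}[Y_0^\lambda-Y_0]=\E^{P_k}[\K^\lambda_1-\K_1]\ge c\lambda^\vartheta.
\]
Jensen's inequality gives the bound on $\mathcal R$.
\end{proof}

\subsection{A pattern of traps visited in turn}

The next pattern gathers mass in $n^m$ small balls, inside which the diffusion is slow. Each ball returns to the ambient diffusivity for a fraction of order $1/M$ of the time, and the construction can be repeated during those periods. When $n^m\le M$, different balls can be given disjoint periods, as (P3) requires.

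\begin{lemma}[Trap pattern]\label{lem:traps}
Let $n\ge1$ be an integer and $M\ge n^m$. There is a pattern with all heights equal to $M$ and
\[
\rho\asymp\frac1{nM},\qquad\tau\asymp\frac{n^m}M,\qquad\rho^\vartheta\asymp\frac1M,
\]
where the implied constants depend only on $m$.
\end{lemma}

\begin{proof}
Choose an odd function $\mathsf r\in C_c^\infty((-6M,6M))$ such that
\[
\mathsf r(z)=Mz\ \text{ for }|z|\le1,\qquad0\le\mathsf r\le2M\ \text{ on }[0,\infty),\qquad\mathsf r'\ge-\tfrac12.
\]
This is possible because a descent from height $3M/2$ at slope $-1/2$ takes length $3M$.

\medskip\noindent\emph{Step 1: the traps.}
Let $\delta=1/(8n\sqrt m)$. Choose $n^m$ grid points $x_i\in\B(0,\frac14)$ at mutual distance at least $2\delta$. Set
\[
w=\frac\delta{6M},\qquad\varphi(x)=-\int_{|x|}^\infty w\,\mathsf r(z/w)\,dz.
\]
The function $\varphi$ is smooth and supported in $\{|x|<\delta\}$, and $|\varphi|\le\delta^2/3$. Its Hessian has radial eigenvalue $\mathsf r'(|x|/w)$ and tangential eigenvalues $w\,\mathsf r(|x|/w)/|x|\ge0$. Thus $D^2\varphi\ge-\frac12I$ everywhere and $D^2\varphi=MI$ on $\B(0,w)$.

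\medskip\noindent\emph{Step 2: the schedule.}
Fix two smooth cutoffs with values in $[0,1]$. The first, $\zeta$, has compact support in $(0,1)$, equals $1$ on $[\frac14,\frac34]$, and satisfies $|\zeta'|\le5$. The second, $\eta$, is supported in the interior of $\B$ and equals $1$ on $\B(0,\frac12)$. Choose $c_0\in(0,\frac12]$ with $2c_0^2\|D^2\eta\|_\infty\le1$, and put
\[
\rho=c_0w,\qquad J=\Big\lfloor\frac1{48M\rho^2}\Big\rfloor\ge1,\qquad t_{ij}=\frac14+(12Mj+2i)\rho^2
\]
for $1\le i\le n^m$ and $1\le j\le J$. For fixed $i$, the intervals $\{|t-t_{ij}|<6M\rho^2\}$ are disjoint and lie in $[\frac14,\frac34]$. Since $n^m\le M$, all the intervals $[t_{ij},t_{ij}+\rho^2]$ are disjoint. The cylinders $Q_{ij}=[t_{ij},t_{ij}+\rho^2]\times\B(x_i,\rho)$ therefore satisfy (P3). Define
\[
v(t,x)=\sum_{i=1}^{n^m}\bigg[\zeta(t)\varphi(x-x_i)+\eta\Big(\frac{x-x_i}w\Big)\sum_{j=1}^J\rho^2\,\mathsf r\Big(\frac{t-t_{ij}}{\rho^2}\Big)\bigg].
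\]

\medskip\noindent\emph{Step 3: verification.}
At each point, at most one index $i$ and one index $j$ contribute. Hence $\partial_tv\ge-\frac53\delta^2-\frac12>-1$.

Outside the support of the second term in brackets, $D^2v\ge-\frac12I$. On that support, the first term has Hessian $MI$, and the second has Hessian of norm at most $2Mc_0^2\|D^2\eta\|_\infty\le M$. This proves (P1).

On $Q_{ij}$, both cutoffs equal $1$ and $\mathsf r'=M$, which proves (P2). Finally, $\rho\asymp1/(nM)$ and
\[
\tau=n^mJ\rho^2\asymp\frac{n^m}M,\qquad\rho^\vartheta=\rho^m\tau(1+M)^m\asymp\frac1M.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Optimality over all volatility bands]\label{thm:lower}
Let $1\le m\le d$, $0\le\nu<1$, $\varepsilon>0$, and $L=\{0\}^m\times\R^{d-m}$. There exist a volatility band, a countable family $\Pcal$ in that band, and a deterministic $1/2$-H\"older path $H$ with the following properties. The state $X=\xi+B$ satisfies Assumptions~\ref{H0}--\ref{Hmom} and is a diffusion with smooth coefficients under each model. The path $H$ satisfies \eqref{eq:index} for every $p\in[1,\infty)$. Moreover,
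\[
\sup_{P\in\Pcal}\E^P\int_0^1\one_{\{\dist(X_t+H_t,L)\le r\}}\,dt\ge c\,r^{\frac{m+\nu}{m+1}+\varepsilon}\qquad(0<r\le1).
\]
If $m=1$, take the ALA potential with $c(\cdot)=0$, $\varrho=(1,0,\dots,0)$, and $f=g=0$. Then, for all small $\lambda$,
\[
\mathcal S(\lambda)\ge c\lambda^{\frac{1+\nu}2+\varepsilon},\qquad\mathcal R(\lambda)\ge c\lambda^{1+\nu+2\varepsilon}.
\]
\end{theorem}

\begin{proof}
Choose $\nu'\in(\nu,1)$ with $\theta_m(\nu')<\theta_m(\nu)+\varepsilon$, and put
\[
\varkappa=\frac{1-\nu'}{m+\nu'}\in\Big(0,\frac1m\Big).
\]
Apply Lemma~\ref{lem:traps} with $n=\lfloor M^\varkappa\rfloor$. As $M\to\infty$,
\[
\frac{\log\tau}{\log\rho}\longrightarrow\frac{1-m\varkappa}{1+\varkappa}=\nu',\qquad
\vartheta\longrightarrow\frac1{1+\varkappa}=\theta_m(\nu')<1.
\]
Fix $M$ so large that $\tau\le\rho^\nu$ and $\vartheta<\min\{1,\theta_m(\nu)+\varepsilon\}$. Proposition~\ref{prop:iterate} gives all the assertions when $d=m$.

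For $d>m$, append independent Brownian coordinates to $X$ and zero coordinates to $H$. This does not change the distance to $L$. Since the ALA operator acts coordinatewise, the Yosida lower bounds also persist.
\end{proof}

The case $m=1$, $\nu=0$ shows that the exponent $1/2$ in Corollary~\ref{cor:convex} is optimal, already for a moving half-space. A simpler pattern shows that a power is lost however narrow the band is.

\begin{theorem}[Arbitrarily small uncertainty]\label{thm:narrow}
There is an absolute constant $c_2>0$ with the following property. Let $d=1$ and $0<\delta\le\frac12$. There are models satisfying Assumptions~\ref{H0}--\ref{Hmom}, with $X=\xi+B$ and $|a^P/2-1|\le\delta$, and a deterministic $1/2$-H\"older path $H$, such that
\[
\sup_{P\in\Pcal}\E^P\int_0^1\one_{\{|X_t+H_t|\le r\}}\,dt\ge c\,r^{1-c_2\delta}\qquad(0<r\le1).
\]
For the ALA data of Theorem~\ref{thm:lower}, $\mathcal S(\lambda)\ge c\lambda^{1-c_2\delta}$ and $\mathcal R(\lambda)\ge c\lambda^{2-2c_2\delta}$ for all small $\lambda$. The constant $c$ and the H\"older constant of $H$ may depend on $\delta$.
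\end{theorem}

\begin{proof}
Fix $v_0\in C_c^\infty((0,1)^2)$ equal to $t+x^2/2$ on $[\frac14,\frac34]\times[\frac18,\frac38]$. Let $v=\epsilon v_0$, where $\epsilon$ is a small absolute multiple of $\delta$. Then (P1) holds, and $(1+\partial_tv)/(1+\partial_{xx}v)$ is within $\delta$ of $1$.

Divide $[0,1]$ into $64$ equal intervals, and shrink each about its center to length $\rho^2=(1-\epsilon/8)/64$. Then $\frac19<\rho<\frac18$. Give the $32$ intervals inside $[\frac14,\frac34]$ the center $x_j=\frac14$ and height $\epsilon$. Give the others the center $x_j=-\frac14$ and height $0$. This is a pattern, and
\[
\rho^{\vartheta-1}=\Big(1-\frac\epsilon8\Big)\Big(1+\frac\epsilon2\Big)\ge1+\frac\epsilon4.
\]
Hence $1-\vartheta\ge\log(1+\epsilon/4)/\log9\ge c_2\delta$. Apply Proposition~\ref{prop:iterate} with $\epsilon_0=\delta/2$.
\end{proof}

\begin{remark}[Role of the density criterion]
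Each model in these examples has a bounded density, so the condition of \cite[Proposition~4.13]{KMKB1} holds model by model. In Theorem~\ref{thm:narrow}, however, \eqref{eq:along} gives $\int_0^1\|G^k(t,\cdot)\|_\infty dt\to\infty$. The uniformity over $\Pcal$ in that condition is therefore not a consequence of ellipticity.
\end{remark}

\section{Conclusion}

For a nondegenerate jump diffusion with moments of all orders and a deterministic shift of index $\nu\in[0,1)$, the best occupation exponent valid over all volatility bands is $(m+\nu)/(m+1)$ for a flat interface of codimension $m$. For bounded controls and convex potentials with subgradients of linear growth, the best Yosida exponents in the same sense are those in
\[
\mathcal S(\lambda)\le C\lambda^{(1+\nu)/2},\qquad\mathcal R(\lambda)\le C\lambda^{1+\nu}.
\]
These do not depend on the dimension, and the one-dimensional ALA source already gives the worst exponents. The absolute continuity assumed in \cite{KMKB1} can thus be removed for bounded deterministic controls, at the cost of exactly half of each exponent obtained in \cite{KMKB2}.

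Two questions are not settled here. One is the exact exponent for a fixed band. The other is the precise order of the occupation on the critical line $p(2s-1)=1$, where lowering $s$ in Theorem~\ref{thm:occ} gives every exponent below $1$.

\end{document}
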